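\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Ls}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sys}[2]{[\![#1,#2]\!]}
\newcommand{\innerp}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
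\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\title{Near-exact verification of sparse network stability with link uncertainty in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result is a randomized test for robust stability of a network of $n$ agents with norm-bounded, time-varying link uncertainty. The graph is arbitrary, subject to a degree bound. The agents are linear, time-invariant, stable and strictly proper, with uniformly regular frequency responses. The test is exact to within any fixed tolerance on the link bound and the agent models, and it uses $n\,\mathrm{polylog}(n)$ operations of real arithmetic. Stability with ideal links is verified rather than assumed, and the closed-loop gain may be exponential in $n$. Given a fixed bound on the worst-case gain, $\mathrm{polylog}(n)$ rounds of exchanges between neighbours suffice, and order $\log n$ are necessary. Without one, order $n$ rounds are necessary. For time-invariant errors on graphs of subexponential growth, it is also shown that a true margin in the links and agents implies a scaled small-gain margin that does not depend on $n$.
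\end{abstract}

\section{Introduction}

The analysis of large networks of dynamical systems involves a compromise between cost and conservativeness. Monolithic certificates, such as those based on integral quadratic constraints (IQCs)~\cite{MR}, are exact for norm-bounded time-varying uncertainty once the scalings are optimized~\cite{MT,Shamma}. Sparse and chordal methods reduce their cost~\cite{APHR,PHAR}, but the blocks involved grow with the treewidth, which can be proportional to the number of agents even when each has three neighbours. Decentralized certificates~\cite{LCD,LV,PV} are cheap to check, but are only sufficient. Their conservativeness remains a subject of study~\cite{PL,Gorbunov}.

In this paper, the compromise is examined for the model of uncertain links due to Mariano and Cantoni. They decompose a monolithic IQC over links in~\cite{MCLinks}, and over neighbourhoods in~\cite{MCNodes}, with the aim of reducing conservativeness while keeping the cost per agent small. In both works, the multiplier is given, and the network with ideal links is assumed to be stable, which is itself a global property. Two questions arise: how much conservativeness does a small cost per agent force, and can the global assumption be checked at that cost?

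The main contribution answers both, for bounded-degree networks of agents that satisfy Assumption~\ref{ass:agents} below, with norm-bounded link errors. For fixed tolerances, polylogarithmic effort per agent suffices to determine, with high probability, that one of two statements holds (Theorem~\ref{thm:main}). Either the network is stable for all link errors of size $\rho$, or it is destabilized by time-varying link errors of size $(1+\epsilon)\rho$ together with agent errors of size $\delta$. For agents that are uniformly of relative degree one, $\delta=0$ is allowed. Given a bound on the worst-case gain, only neighbours need to communicate (Theorem~\ref{thm:local}), although the number of rounds must grow with the network (Proposition~\ref{prop:lower}). For time-invariant errors, diagonal scaling can be arbitrarily conservative in general~\cite{Treil}. On graphs of subexponential growth, it is shown that robustness to such errors in the links and agents does imply a size-independent scaled bound (Theorem~\ref{thm:lti}).

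Nearly linear time algorithms are known for Perron and $M$-matrix problems~\cite{AJSS,LST}, entrywise matrix balancing~\cite{AP}, and diagonal preconditioning~\cite{JLMST}. Scalable alternatives to the usual robustness measure are developed in~\cite{KD}. These works rely on a sign pattern, or on explicit access to the matrix being scaled. Here that matrix is a dense closed-loop transfer function, which may be unstable, and whose entries may be exponentially large. The observation used to overcome this is that rescaling the links changes only ratios across agents. As such, the scaled gain is smooth with respect to the Lipschitz seminorm of the logarithmic scalings, and its gradient is the divergence of a current that can be estimated locally. The only global task left is scalar optimal transport.

Several established ideas are combined with this observation: convexity in logarithmic scalings~\cite{SO}, conditional gradient steps~\cite{FW}, random sketches of spectral gradients~\cite{AK}, continuation in a discount rate~\cite{PUS}, and fast transshipment~\cite{RGHZL}. The results concern the order of growth in $n$. The polynomial dependence on the other parameters has high degree, and no claim is made about practical running times.

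Notation and two known results are collected in Section~\ref{sec:prelim}. The model is set out in Section~\ref{sec:model}, where robust networks are shown to admit regular scalings. The test and the lower bounds are in Section~\ref{sec:main}. Time-invariant errors are treated in Section~\ref{sec:lti}, and Section~\ref{sec:conc} closes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
The closed right half-plane is denoted $\Cp$. For a matrix $A$, the spectral norm is $\|A\|$, and the Schatten norm is $\|A\|_{(q)}:=(\tr (A^*A)^{q/2})^{1/q}$. In dimension at most $N$, $\|A\|\leq\|A\|_{(q)}\leq N^{1/q}\|A\|$. Suppose $Z=(I-A)^{-1}$ satisfies $\|Z\|\leq\Lambda$, and $\|B\|\leq 1/(2\Lambda)$. By the Neumann series, $Z^+=(I-A-B)^{-1}$ exists, with
\begin{equation}\label{eq:neumann}
\begin{aligned}
\|Z^+-Z\|&\leq 2\Lambda^2\|B\|,\\
\|Z^+-Z-ZBZ\|&\leq 2\Lambda^3\|B\|^2 .
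\end{aligned}
\end{equation}
An \emph{operation} is an exact arithmetic operation or comparison, an evaluation of an elementary function or of one scalar agent transfer function, or the drawing of one Gaussian sample.

\subsection{Signals and systems}
As in~\cite{MCNodes}, a system is a causal map between spaces of locally square integrable signals that takes zero to zero. It is stable if its $\mathbf{L}_2$ gain $\|\cdot\|$ is finite. The loop
\[
y=F(w)+d_y,\qquad w=R(y)+d_w,
\]
is well-posed if it defines a causal map $\sys{F}{R}:(d_y,d_w)\mapsto(y,w)$, and stable if this map is stable. Necessity of the scaled small-gain condition is needed in the following form.

\begin{theorem}[\cite{MT,Shamma}; see also {\cite[Ch.~8--9]{DP}}]\label{thm:sproc}
Let $M=(M_{ab})$ be a stable real-rational transfer matrix, partitioned into blocks. Suppose $\sys{M}{\bigoplus_a\Delta_a}$ is stable for all causal linear, possibly time-varying, $\Delta_a$ with $\|\Delta_a\|\leq1$. Then, for every $\lambda>1$, there exist real $z_a$ such that $(\ee^{z_a-z_b}M_{ab}(s))$ has norm at most $\lambda$ for all $s\in\Cp\cup\{\infty\}$.
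\end{theorem}

\subsection{Graphs}
Consider a simple undirected graph on $n$ agents, with degrees between $1$ and $m$. Each edge gives two opposite \emph{links}. The set of links is $\Ls$, and $\bar e$ is the reverse of $e\in\Ls$. Define
\[
\A:=\{(f,e)\in\Ls^2 \mid e \text{ enters the agent that } f \text{ leaves}\}.
\]
Distance in the undirected graph $(\Ls,\A)$ is denoted $\dist$. A matrix supported on $\A$ has at most $m$ nonzero entries in each row and column, so its norm is at most $m$ times the largest modulus of an entry. For $x\in\real^{\Ls}$, define $\nabla x\in\real^{\A}$ by $(\nabla x)_{fe}:=x_f-x_e$.

\begin{lemma}\label{lem:graph}
\begin{enumerate}[i)]
\item If $x_f-x_e\leq L_0$ for all $(f,e)\in\A$, then $\|\nabla x\|_\infty\leq3L_0$.
\item If no closed walk in a finite weighted directed multigraph has positive weight, then there exists $x$ such that $x_f-x_e+a\leq0$ for every arc from $e$ to $f$ of weight $a$.
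\end{enumerate}
\end{lemma}
\begin{proof}
If $(f,e)\in\A$, then $(\bar f,f),(\bar e,\bar f),(e,\bar e)\in\A$. Adding the three inequalities gives i). For ii), let $x_e$ be the greatest weight of a walk that starts at $e$.
\end{proof}

The next result concerns the dual of the transshipment problem whose demand is the divergence of $J$. It is applied to each connected component of $(\Ls,\A)$.

\begin{theorem}[{\cite[Thm.~1.1, Def.~2.2]{RGHZL}}]\label{thm:ts}
Given $J\in\real^{\A}$ and $\nu\in(0,1]$, a vector $\phi$ with $\|\nabla\phi\|_\infty\leq1$ and
\[
(1+\nu)\innerp{J}{\nabla\phi}\geq\max_{\|\nabla x\|_\infty\leq1}\innerp{J}{\nabla x}
\]
can be found deterministically in $|\A|\,\nu^{-2}\,\mathrm{polylog}|\A|$ operations.
\end{theorem}

\section{Networked system model and robust stability analysis}\label{sec:model}

The model of~\cite{MCLinks,MCNodes} is used with signals indexed by links, which absorbs the routing permutation. Agent $i$ has the single output $\sum_e H_{ie}w_e$, where $H_{ie}=0$ unless $e$ enters $i$. Let $T_{fi}:=1$ if $f$ leaves $i$, and $T_{fi}:=0$ otherwise. Then $F:=TH$ is supported on $\A$, and the network is $\sys{F}{R}$, where $R=\bigoplus_{e\in\Ls}R_e$ collects the link dynamics. The ideal link is $R_e=1$.

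\begin{assumption}\label{ass:agents}
Each $H_{ie}$ is real-rational, and there is $K\geq1$ such that, for all $s\in\Cp$,
\[
|H_{ie}(s)|\leq K/(1+|s|),\qquad |\tfrac{\mathrm{d}}{\mathrm{d}s}H_{ie}(s)|\leq K .
\]
\end{assumption}

This is in force throughout. It concerns each agent separately, and it holds for any finite catalogue of stable, strictly proper, finite-dimensional agents. Nothing is assumed about the interconnection.

Let $Z:=(I-F)^{-1}$ and $G:=Z-I$. For $x\in\real^{\Ls}$, let $F_x$ have entries $\ee^{x_f-x_e}F_{fe}$, and likewise for $G_x$. The vector $x$ is a \emph{$\rho$-certificate} if $I-F(s)$ is invertible throughout $\Cp$, and
\begin{equation}\label{eq:cert}
\sup_{s\in\Cp}\|G_x(s)\|<1/\rho .
\end{equation}
The first requirement is stability of the ideal network. The second is the monolithic IQC of~\cite{MCNodes}, for the multiplier that weights the norm bound on link $e$ by $\ee^{2x_e}$. By the small-gain theorem, a $\rho$-certificate implies stability of every well-posed $\sys{F}{R}$ with $\|R_e-1\|\leq\rho$ for all $e$, including those with nonlinear and time-varying links.

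The network is called \emph{$(\rho,\delta)$-robust} if $\sys{T(H+E)}{I+\Delta}$ is stable for all causal linear $\Delta=\bigoplus_e\Delta_e$ and $E=\bigoplus_iE_i$ with $\|\Delta_e\|\leq\rho$ and $\|E_i\|\leq\delta$. Here $E_i$ maps the inputs of agent $i$ to its output. For $L\geq1$, define the convex sets
\[
\X_{\rm lip}:=\{x \mid \|\nabla x\|_\infty\leq L\}\ \supset\ \X_{\rm box}:=[0,L]^{\Ls}.
\]

\begin{lemma}\label{lem:regular}
Let $\rho,\epsilon\in(0,1]$ and $\rho':=(1+\epsilon)\rho$. In each of the following cases, the ideal network is stable, and there exists $x\in\X$ such that $\|G_x(s)\|\leq1/\rho-\epsilon/3$ for all $s\in\Cp$.
\begin{enumerate}[i)]
\item The network is $(\rho',\delta)$-robust, with $\delta\in(0,1]$. Here $\X=\X_{\rm lip}$ and $L=3\log(2/(\rho\delta))$.
\item The network is $(\rho',0)$-robust, and whenever $e$ enters $i$,
\begin{equation}\label{eq:reldeg}
|H_{ie}(\sigma)|\geq1/(K\sigma)\quad\text{for all real }\sigma\geq K.
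\end{equation}
Here $\X=\X_{\rm lip}$ and $L=3\log(8m^2K^4/\rho)$.
\item The loop $\sys{F}{I+\Delta}$ is stable with gain at most $\gamma\geq1$ for all causal linear $\Delta_e$ with $\|\Delta_e\|\leq\rho'$. Here $\X=\X_{\rm box}$ and $L=\log(4\gamma/\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Zero errors are admissible, so $Z$ is stable. With $\lambda:=1+\epsilon/3$, note that $\lambda^2<2$ and $\lambda/\rho'\leq1/\rho-\epsilon/3$.

In case i), the normalized link and agent errors are in feedback with
\[
M=\begin{bmatrix}\rho'G&\rho'ZT\\ \delta Z&\delta ZT\end{bmatrix},\qquad
M(\infty)=\begin{bmatrix}0&\rho'T\\ \delta I&\delta T\end{bmatrix}.
\]
Theorem~\ref{thm:sproc} gives scalings $x_e$ for the links and $z_i$ for the agents. The upper left block yields $\|G_x\|\leq\lambda/\rho'$. If $e$ enters $i$ and $f$ leaves $i$, then two entries of the scaled $M(\infty)$ yield $\rho'\ee^{x_f-z_i}\leq\lambda$ and $\delta\ee^{z_i-x_e}\leq\lambda$. Hence $x_f-x_e\leq\log(2/(\rho\delta))$, and Lemma~\ref{lem:graph} applies.

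In case ii), apply Theorem~\ref{thm:sproc} to $\rho'G$. At $\sigma=4m^2K^3$,
\[
\|G(\sigma)-F(\sigma)\|\leq2(mK/\sigma)^2=1/(2K\sigma).
\]
So $|G_{fe}(\sigma)|\geq1/(2K\sigma)$ for $(f,e)\in\A$. It follows that $\ee^{x_f-x_e}\leq2K\sigma/\rho$, and Lemma~\ref{lem:graph} applies.

In case iii), stability persists under the additional feedback $d_y=\Delta_0w$ with $\|\Delta_0\|\leq1/(2\gamma)$. Argue as in case i), with $I$ in place of $T$, $1/(2\gamma)$ in place of $\delta$, and the single block $\Delta_0$ in place of the $E_i$. This gives $x_f-x_e\leq\log(4\gamma/\rho)$ for all $e,f\in\Ls$. Subtracting $\min_ex_e$ from each coordinate does not change $G_x$.
\end{proof}

\section{Main result: Iterated neighbourhood conditions}\label{sec:main}

The test moves a vertical line $\re s=\alpha$ from the far right to the imaginary axis. At each step, one scalar inequality per link confirms that the scaled closed loop is bounded near the line, so that no pole is crossed. The scalings are then adjusted to keep it so.

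Fix $\Gamma\geq1$, $\eta\in(0,1/18]$, $L\geq1$, and $\beta\in(0,1]$. Define
\begin{gather*}
b:=mK\ee^L,\qquad \Lambda:=\Gamma+1,\qquad c:=Lb\Lambda^2,\\
\zeta:=\eta/(4\Lambda^2),\qquad \nu:=\eta/(10c),\qquad \theta:=\Gamma-4\eta .
\end{gather*}
For $x\in\X_{\rm lip}$ and $s,s'\in\Cp$, Assumption~\ref{ass:agents} gives
\begin{equation}\label{eq:Fbounds}
\|F_x(s)\|\leq \frac{b}{1+|s|},\quad \|F_x(s)-F_x(s')\|\leq b|s-s'|.
\end{equation}
The first bound also holds for the matrix of moduli of the entries. Let $\Omega$ consist of the points $i\zeta/b$, for integers $|i|\leq\lceil2b^2/\zeta^2\rceil$, and let $[\omega]$ be a point of $\Omega$ nearest to $\omega\in\real$. Then, for all $\alpha\geq0$,
\begin{equation}\label{eq:grid}
\|F_x(\alpha+\jj\omega)-F_x(\alpha+\jj[\omega])\|\leq\zeta .
\end{equation}
Within the range of $\Omega$, this follows from the second bound in \eqref{eq:Fbounds}. Outside it, both matrices have norm at most $\zeta/2$.

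Let $N:=mn|\Omega|$, and let $q=4a+2$ be the least positive integer of this form with $(4N)^{1/q}\leq1+\eta/\Gamma$. In particular, $N^{1/q}\leq2$. Set
\[
\tau:=\eta/(70qc^2),\qquad \bar t:=\lceil b/(\zeta\tau^2)\rceil+1.
\]
Given nonempty $\Omega'\subset\Omega$, define
\[
\bF(x,\alpha):=\bigoplus_{\omega\in\Omega'}F_x(\alpha+\jj\omega),\qquad \bM:=I-\bF.
\]
When $\bM$ is invertible, which does not depend on $x$, let
\[
\bZ:=\bM^{-1},\qquad \bG:=\bZ-I,\qquad \psi(x,\alpha):=\|\bG\|_{(q)} .
\]
For a complex Gaussian probe $\xi$ with independent standard entries, let $\bA:=(\bG^*\bG)^a$, and
\begin{equation}\label{eq:probes}
\br:=\bG\bA\xi,\qquad \bu:=\bZ\bA\xi,\qquad \bv:=\bZ^*\br .
\end{equation}
The \emph{energy} on link $e$, and the \emph{current} across $(f,e)\in\A$, are
\begin{equation}\label{eq:current}
\begin{aligned}
Q_e&:=\mathbb{E}\sum_{\omega\in\Omega'}|\br_{e,\omega}|^2,\\
J_{fe}&:=\mathbb{E}\sum_{\omega\in\Omega'}\re\big(\bar{\bv}_{f,\omega}\,F_x(\alpha+\jj\omega)_{fe}\,\bu_{e,\omega}\big).
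\end{aligned}
\end{equation}
Note that $\sum_eQ_e=\psi^q$.

\begin{lemma}\label{lem:calculus}
Let $x\in\X_{\rm lip}$ and $\alpha\geq0$, and suppose $\bG(x,\alpha)$ exists with norm at most $\Gamma$. Given $\hat x\in\X_{\rm lip}$, let a superscript $+$ denote evaluation at $((1-\tau)x+\tau\hat x,\ \max\{\alpha-\tau^2,0\})$. Then:
\begin{enumerate}[i)]
\item $\bG^+$ exists, $\|\bG^+-\bG\|_{(q)}\leq\eta$, and $\|J\|_1\leq2b\Lambda^2\psi^{q-1}$;
\item if $\psi\geq2/3$, then for every $x^\star\in\real^{\Ls}$,
\begin{gather}
\psi^{1-q}\innerp{J}{\nabla(x^\star-x)}\leq\psi(x^\star,\alpha)-\psi,\label{eq:convex}\\
\psi^+\leq\psi+\tau\psi^{1-q}\innerp{J}{\nabla(\hat x-x)}+\tau\eta/2.\label{eq:smooth}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

The step size $\tau$ depends only logarithmically on $n$, although the coordinates of $\hat x-x$ can be of order $n$. This is what allows exponentially large scalings to be reached in few steps.

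Estimates $\hat Q$ and $\hat J$ are formed as follows. In \eqref{eq:probes}, and in the definition of $\bA$, replace $\bZ$ by the polynomial
\begin{equation}\label{eq:Zhat}
\hat{\bZ}:=\frac1{4b^2}\sum_{i=0}^{P-1}\Big(I-\frac{\bM^*\bM}{4b^2}\Big)^{i}\bM^*,
\end{equation}
and $\bG$ by $\hat{\bZ}-I$. In \eqref{eq:current}, replace the expectation by the mean over $k$ independent probes. Here
\begin{align*}
P&:=\lceil4b^2\Lambda^2\log(8bqN\Lambda(6\Lambda^2)^q/\nu)\rceil,\\
k&:=\lceil(20hc/\nu)^2\rceil,\qquad h:=2+\log(\bar t/\beta).
\end{align*}
Only products of the sparse matrices $\bF$ and $\bF^*$ with vectors are involved.

\begin{lemma}\label{lem:probe}
Under the hypotheses of Lemma~\ref{lem:calculus}, let $\bar\psi:=\max\{\psi,2/3\}$. With probability at least $1-\beta/\bar t$,
\begin{equation}\label{eq:good}
\Big|\sum_e\hat Q_e-\psi^q\Big|\leq\tfrac12\bar\psi^q,\qquad
\|\hat J-J\|_1\leq\nu\bar\psi^{q-1}.
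\end{equation}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\medskip
\noindent\textbf{The test.} Given $\X\in\{\X_{\rm lip},\X_{\rm box}\}$, start from $x=0$ and $\alpha=b/\zeta$, and repeat the following steps.
\begin{enumerate}[1)]
\item Form $\hat Q$ and $\hat J$ at $(x,\alpha)$, using fresh probes.
\item Reject unless
\begin{equation}\label{eq:local}
\hat Q_e\leq2\theta^q\quad\text{for every }e\in\Ls .
\end{equation}
\item If $\alpha=0$, accept and return $x$.
\item Find $\hat x\in\X$ such that
\begin{equation}\label{eq:oracle}
\innerp{\hat J}{\nabla\hat x}\leq\min_{x'\in\X}\innerp{\hat J}{\nabla x'}+\nu L\|\hat J\|_1 .
\end{equation}
\item Replace $(x,\alpha)$ by $((1-\tau)x+\tau\hat x,\ \max\{\alpha-\tau^2,0\})$.
\end{enumerate}
There are at most $\bar t$ iterations, and $x\in\X$ throughout.

\begin{proposition}\label{prop:core}
With probability at least $1-\beta$, both of the following hold.
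\begin{enumerate}[i)]
\item Suppose the test accepts. Then, for each $s\in\Cp$ with $[\im s]\in\Omega'$, the matrix $I-F(s)$ is invertible, and $\|G_x(s)\|\leq\Gamma-2\eta$ for some $x$. When $\re s=0$, this holds for the returned $x$.
\item Suppose that, for each $\alpha\geq0$, there is $x^\star\in\X$ such that $\bG(x^\star,\alpha)$ exists with norm at most $\Gamma-6\eta$. Then the test accepts.
\end{enumerate}
\end{proposition}
\begin{proof}
For $\re s\geq b/\zeta$, \eqref{eq:Fbounds} gives $\|F(s)\|\leq\zeta$, so $\|G(s)\|\leq2\zeta$. In particular, $\psi\leq4\zeta\leq\theta$ at the first iteration.

Consider an iteration at which $\|\bG\|\leq\Gamma$, and at which \eqref{eq:good} and \eqref{eq:local} hold. Either $\psi\leq2/3$, or $\psi^q\leq2\sum_e\hat Q_e\leq4N\theta^q$. In both cases,
\begin{equation}\label{eq:pass}
\|\bG\|\leq\psi\leq(1+\eta/\Gamma)\theta\leq\Gamma-3\eta .
\end{equation}
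By Lemma~\ref{lem:calculus}, $\bG$ then exists with norm at most $\Gamma$ at the next iteration. Now apply Lemma~\ref{lem:probe} conditionally on the past, and take a union bound. With probability at least $1-\beta$, both $\|\bG\|\leq\Gamma$ and \eqref{eq:good} hold at every iteration reached. The rest of the proof concerns this event.

For i), let $(x,\alpha)$ be any iterate, and let $\re s\in[\alpha,\alpha+\tau^2]$, with $[\im s]\in\Omega'$. Since $b\tau^2\leq\zeta$, \eqref{eq:Fbounds} and \eqref{eq:grid} place $F_x(s)$ within $2\zeta$ of a block of $\bF$. By \eqref{eq:neumann} and \eqref{eq:pass}, $I-F(s)$ is invertible, and
\[
\|G_x(s)\|\leq\Gamma-3\eta+4\Lambda^2\zeta=\Gamma-2\eta .
\]
On acceptance, the intervals $[\alpha,\alpha+\tau^2]$ cover $[0,b/\zeta]$, and the last one contains $0$. Larger values of $\re s$ were treated at the outset.

For ii), it suffices to show that $\psi\leq\theta$ at every iteration, because \eqref{eq:good} then implies \eqref{eq:local}. Suppose $\psi\leq\theta$ at one iteration. If $\psi\leq\Gamma-5\eta$, then $\psi^+\leq\theta$ by part i) of Lemma~\ref{lem:calculus}. Otherwise, $\psi\geq2/3$. Take $x^\star$ for the current $\alpha$, so that
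\[
\psi(x^\star,\alpha)\leq(1+\eta/\Gamma)(\Gamma-6\eta)\leq\Gamma-5\eta.
\]
By \eqref{eq:oracle}, \eqref{eq:good}, and the bound on $\|J\|_1$,
\begin{align*}
\innerp{J}{\nabla(\hat x-x^\star)}&\leq\nu L\|\hat J\|_1+2L\|\hat J-J\|_1\\
&\leq\nu L(2b\Lambda^2+3)\psi^{q-1}\leq\tfrac12\eta\,\psi^{q-1}.
\end{align*}
Combining this with \eqref{eq:convex} and \eqref{eq:smooth} gives
\[
\psi^+\leq\psi+\tau(\Gamma-5\eta-\psi)+\tau\eta=(1-\tau)\psi+\tau\theta\leq\theta,
\]
as required.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:agents} hold, and let $\rho,\epsilon,\delta,\beta\in(0,1]$. There is a randomized algorithm that uses
\[
n\cdot\poly\big(m,K,1/\rho,1/\epsilon,1/\delta,\log(n/\beta)\big)
\]
operations, such that with probability at least $1-\beta$:
\begin{enumerate}[i)]
\item if it accepts, then it returns a $\rho$-certificate;
\item if the network is $((1+\epsilon)\rho,\delta)$-robust, then it accepts.
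\end{enumerate}
If \eqref{eq:reldeg} holds, then the same is true with $\delta=0$ in ii), and with $1/\delta$ removed from the operation count.
\end{theorem}
\begin{proof}
Run the test with $\Gamma=1/\rho$, $\eta=\epsilon/18$, $\Omega'=\Omega$, and $\X=\X_{\rm lip}$. Take $L$ from case i) of Lemma~\ref{lem:regular}, or from case ii) under \eqref{eq:reldeg}. On acceptance, Proposition~\ref{prop:core} shows that $G$ is stable, and that $\|G_x\|\leq\Gamma-2\eta$ on the imaginary axis. The maximum principle gives \eqref{eq:cert}. Item ii) follows from Lemma~\ref{lem:regular} and Proposition~\ref{prop:core}.

To obtain \eqref{eq:oracle}, apply Theorem~\ref{thm:ts} to $\hat J$, and put $\hat x=-L\phi$. This suffices because the maximum there is at most $\|\hat J\|_1$. Each iteration also uses $O(kqP)$ products with $\bF$ or $\bF^*$, at a cost of $O(m^2n|\Omega|)$ each. Finally, $|\Omega|$, $q$, $P$, $k$, $\bar t$, and $1/\nu$ are all bounded by polynomials in $m$, $K$, $\ee^L$, $\Gamma$, $1/\eta$, and $\log(n/\beta)$.
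\end{proof}

Step 4) is the only one that is not local. A \emph{neighbour test} proceeds in rounds, in each of which every agent sends one message to each neighbour. All agents run the same program, with independent random numbers. Each knows its own model, a numbering of its links, the common parameters, and an upper bound $n$ on the number of agents. The network is accepted if no agent rejects.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{ass:agents} hold, and let $\rho,\epsilon,\beta\in(0,1]$ and $\gamma\geq1$. There is a neighbour test, with one complex number per message, that uses
\[
\poly\big(m,K,\gamma,1/\rho,1/\epsilon,\log(n/\beta)\big)
\]
rounds and operations per agent, such that with probability at least $1-\beta$:
\begin{enumerate}[i)]
\item if it accepts, then the values $x_e$ held by the agents form a $\rho$-certificate;
\item if $\sys{F}{I+\Delta}$ is stable with gain at most $\gamma$ for all causal linear $\Delta_e$ with $\|\Delta_e\|\leq(1+\epsilon)\rho$, then it accepts.
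\end{enumerate}
\end{theorem}
\begin{proof}
Proceed as for Theorem~\ref{thm:main}, using $\X_{\rm box}$ and case iii) of Lemma~\ref{lem:regular}. Each agent stores the coordinates that belong to its links. The entries of $\bF$ and $\hat J$ at $(f,e)$ belong to the agent that $e$ enters. A product with $\bF$ or $\bF^*$ therefore takes $O(|\Omega|)$ rounds, and \eqref{eq:local} is checked locally. The coefficient of $x'_e$ in $\innerp{\hat J}{\nabla x'}$ is
\[
\textstyle\sum_{e'}\hat J_{ee'}-\sum_f\hat J_{fe},
\]
which is available after one exchange along $e$. Setting $\hat x_e=L$ if it is negative, and $\hat x_e=0$ otherwise, attains the minimum in \eqref{eq:oracle}.
\end{proof}

The difference between the two theorems can be seen on a path graph. Let each agent respond to its predecessor through $g/(1+s)$, with $0<g\leq2$, and ignore its successor. With link errors of size $1$, and agent errors of size $\delta=1/40$, the gains between agent outputs are bounded by a tridiagonal matrix with zero diagonal, and off-diagonal entries $2(2+\delta)$ and $2\delta$. Its spectral radius is below $4\sqrt{\delta(2+\delta)}=0.9$. So the path is $(1,1/40)$-robust for every $n$, and Theorem~\ref{thm:main} certifies it with $\rho=1/2$ and $\epsilon=1$. Yet for $g=2$, the matrix $G(0)$ has an entry equal to $2^{n-2}$, and every certificate involves exponentially large scalings.

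The next result shows that the gain bound in Theorem~\ref{thm:local} cannot be dropped. It also shows that neighbour tests of fixed radius are necessarily conservative. The proof is an indistinguishability argument of the kind used in~\cite{Linial}.

\begin{proposition}\label{prop:lower}
Let $\epsilon=1$, $\beta=1/4$, and $m=K=3$. Consider neighbour tests with $r$ rounds and messages of any size, applied only to networks that are stable with ideal links.
\begin{enumerate}[i)]
\item For $\rho=1/2$ and $\delta=1/40$, the guarantees of Theorem~\ref{thm:main} require $r\geq(n-3)/4$.
\item For $\rho=1/50$ and a suitable absolute constant $\gamma$, the guarantees of Theorem~\ref{thm:local} require $r>(\log_2n-10)/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
For i), close the path above into a ring, with $g=0.9$. The ring is stable, but constant link gains of $3/2$ destabilize it. So it must be accepted with probability at most $1/4$. Choose two edges as far apart as possible. Deleting either one gives a path, which is rejected with probability at most $1/4$. If $r<(n-3)/4$, then every agent is further than $r$ from at least one of these edges. The agents further than $r$ from a given edge have the same joint law of decisions with or without it. Hence the ring is rejected with probability at most $1/2$, which is a contradiction.

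For ii), let $H_{ie}=0.33/(1+s)$ whenever $e$ enters $i$. The adjacency matrix of a forest with degrees at most $3$ has norm at most $2\sqrt2$. Since $1.04\cdot0.33\cdot2\sqrt2<0.98$, all such forests meet the hypothesis in item ii) of Theorem~\ref{thm:local}, for one constant $\gamma$. A cubic graph gives a stable network that is destabilized by constant link gains of $1.02$. By~\cite{ES}, there is a cubic graph of girth at least $2r+4$ with $n_0\leq2^{2r+5}$ vertices.

Suppose the stated bound fails, so that $n_0^2\leq n$. Let $p_i$ be the probability that agent $i$ of the cubic graph rejects. Its ball of radius $r+1$ is a tree. The forest made of $n_0$ copies of this tree is accepted with probability at most $(1-p_i)^{n_0}$. Thus $n_0p_i\leq\log(4/3)<1/2$ for every $i$. The cubic graph is then accepted with probability above $1/2$, which is a contradiction.
\end{proof}

\section{Time-invariant uncertainty}\label{sec:lti}

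The errors that justify a rejection in Theorem~\ref{thm:main} may vary with time. Call the network \emph{$(\rho,\delta)$-robust to constant errors} if
\[
\det\big(I-(I+\Delta)T(H(s)+E)\big)\neq0,\quad s\in\Cp\cup\{\infty\},
\]
for every complex diagonal $\Delta$ with $|\Delta_e|\leq\rho$, and every complex $E$ with $|E_{ie}|\leq\delta$ if $e$ enters $i$, and $E_{ie}=0$ otherwise. This is the usual structured singular value condition for time-invariant errors~\cite{PD}.

It is shown below that this condition implies a scaled bound that is independent of $n$. One ingredient is the passage from absence of zeros to spatial decay, which is familiar for partition functions~\cite{Barvinok}. The other is the following cycle bound of Rump~\cite{Rump}, stated with a slightly weaker constant.

\begin{lemma}\label{lem:rump}
Suppose $I-DM$ is invertible for every complex diagonal $D$ with $\|D\|\leq\rho_1$. Then, along any closed walk of length $k$, the product of the moduli of the entries of $M$ is at most $(6/\rho_1)^k$.
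\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{thm:lti}
Let Assumption~\ref{ass:agents} hold, and let $\rho,\delta,\beta\in(0,1]$. Suppose every ball of radius $j$ in $(\Ls,\A)$ contains at most $V(j)$ links, where $\log V(j)=o(j)$. With $C:=6/\min\{\rho,\delta/2\}$ and $\kappa:=(\delta/(8K))^2$, define
\[
\Gamma_1:=C\kappa\sum_{j\geq0}V(j)(1-\kappa)^j<\infty .
\]
\begin{enumerate}[i)]
\item If the network is $(\rho,\delta)$-robust to constant errors, then for each $s\in\Cp$ there exists $x$ with $\|G_x(s)\|\leq\Gamma_1$.
\item There is an algorithm that, with probability at least $1-\beta$, accepts if the network is robust in this sense, and accepts only if it is stable for all linear time-invariant links with $\|R_e-1\|\leq1/(\Gamma_1+1)$. It uses $C'n\,\mathrm{polylog}(n/\beta)$ operations, where $C'$ depends only on $m$, $K$, $\rho$, $\delta$, and $V$.
\end{enumerate}
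\end{theorem}
\begin{proof}
Fix $s_0\in\Cp$. Let $r:=1-\kappa$, and for $|z|\leq1$, define
\begin{align*}
s(z)&:=s_0+\frac{8K}{\delta}\,\frac{1-z}{1+z},\\
\tilde H(z)&:=H(s(z))-(1-z/r)H(s(0))\\
&\qquad+(z/r)\big(H(s_0)-H(s(r))\big).
\end{align*}
Then $\tilde H(0)=0$ and $\tilde H(r)=H(s_0)$. By Assumption~\ref{ass:agents}, the entries of $H(s(0))$ and of $H(s_0)-H(s(r))$ have modulus at most $\delta/8$. So $\tilde H(z)$ is entrywise within $\delta/2$ of $H(s(z))$.

It follows that $\tilde Z:=(I-T\tilde H)^{-1}$ and $\tilde G:=\tilde Z-I$ are analytic on the closed disc. Moreover, the loop with $\tilde H(z)$ remains nonsingular under further errors $|\Delta_e|\leq\rho$ and $|E_{ie}|\leq\delta/2$. Index $E_{ie}$ by a second copy of $\Ls$, and let $S$ be the indicator matrix of $\A$. These scalar errors are in feedback with
\[
M(z)=\begin{bmatrix}\tilde G&\tilde ZS\\ \tilde Z&\tilde ZS\end{bmatrix}.
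\]
So Lemma~\ref{lem:rump} applies to $M(z)$, with $6/\rho_1=C$.

For $(f,e)\in\A$, let $\chi_{fe}:=(\tilde ZS)_{fe}\tilde Z_{ee}$. This is the product along a walk of length two in $M$ from $e$ to $f$, through the second copy of $e$. Note that $\chi_{fe}(0)=1$. Lemma~\ref{lem:rump} with $k=1$ gives $|\tilde Z_{ee}|\leq1+C$. Further, if $f$ leaves $i$, then $(\tilde ZS)_{fe}=(\tilde ZT)_{fi}=Y_{ii}$, where $Y:=(I-\tilde HT)^{-1}$. A common error $t$ on the links that leave $i$ multiplies the determinant by $1-t(Y_{ii}-1)$. So $|Y_{ii}|\leq1+1/\rho$, and $|\chi_{fe}|\leq4C^2$ on the disc.

The Poisson kernel at $r$ is at most $2/\kappa$, and $\log(4C^2/|\chi_{fe}|)$ is nonnegative. Jensen's inequality therefore bounds the Poisson mean of $\log(1/|\chi_{fe}|)$ over the unit circle by $(2/\kappa)\log(4C^2)$.

Now take a closed walk on $\Ls$ with steps of two kinds. There are $k_1$ steps of the first kind, each from some $e$ to some $f$ with $G_{fe}(s_0)\neq0$. There are $k_2$ steps of the second kind, each with $(f,e)\in\A$. Let $g(z)$ be the product of $\tilde G_{fe}(z)z^{-\dist(f,e)}$ over the steps of the first kind. This is analytic on the closed disc, because $\tilde G=\sum_{j\geq1}(T\tilde H)^j$ near $0$, and $\tilde H(0)=0$. On the unit circle, Lemma~\ref{lem:rump} gives
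\[
|g|\prod|\chi_{fe}|\leq C^{k_1+2k_2},
\]
with the product over the steps of the second kind. Since $\log|g|$ is subharmonic,
\begin{gather*}
\log|g(r)|\leq k_1\log C+k_2L_0,\\
L_0:=2\log C+(2/\kappa)\log(4C^2).
\end{gather*}

Give the two kinds of step the weights $\log(|G_{fe}(s_0)|r^{-\dist(f,e)}/C)$ and $-L_0$, respectively. By the last inequality, no closed walk has positive weight. Both parts of Lemma~\ref{lem:graph} then yield $x$ with
\[
\|\nabla x\|_\infty\leq3L_0,\qquad |G_x(s_0)_{fe}|\leq Cr^{\dist(f,e)} .
\]
Since $\sum_fr^{\dist(f,e)}\leq\kappa\sum_jV(j)r^j$, every absolute row and column sum of $G_x(s_0)$ is at most $\Gamma_1$. This proves i).

For ii), take $\Gamma=\Gamma_1+1/3$, $\eta=1/18$, $L=3L_0$, and $\X=\X_{\rm lip}$. Run the test once for each singleton $\Omega'\subset\Omega$, with failure probability $\beta/|\Omega|$, and accept if every run accepts. Proposition~\ref{prop:core} allows $x^\star$ to depend on $\alpha$, so the scalings just constructed ensure acceptance of robust networks. Conversely, on acceptance, $G$ is stable, and $\inf_x\|G_x(s)\|\leq\Gamma$ throughout $\Cp$. For links in the stated class, the spectral radius of $(R(s)-I)G(s)$ is then at most $\Gamma/(\Gamma_1+1)<1$, which implies stability. The operations are counted as in Theorem~\ref{thm:main}.
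\end{proof}

If $V(j)=V_0(1+j)^D$, then $\Gamma_1$ is at most $V_0(K/\delta)^{2D}/\min\{\rho,\delta\}$ times a constant that depends only on $D$. The constant $C'$ is not claimed to be polynomial in $K/\delta$. Item ii) also bears on nominal stability. On graphs of subexponential growth, nearly linear time suffices to determine either that the ideal network is stable, or that constant errors of a prescribed small size destabilize it.

\section{Conclusions}\label{sec:conc}
For bounded-degree networks under Assumption~\ref{ass:agents}, robust stability with norm-bounded time-varying link errors is decided, to fixed tolerance and with high probability, at polylogarithmic cost per agent. This includes the search for scalings and the verification of stability with ideal links. With a bound on the worst-case gain, only exchanges between neighbours are needed. Dynamic multipliers, such as those used for time-varying delays, have not been treated. Analysis in finite precision, and the optimal number of rounds in Theorem~\ref{thm:local}, also remain open.

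\appendix
\noindent\textbf{\emph{Proof of Lemma~\ref{lem:calculus}.}}
Note that $\|\bZ\|\leq\Lambda$. For $p\in\real^{\Ls}$, let $\bD$ be obtained from $\bF$ by multiplying the $(f,e)$ entry of each block by $(\nabla p)_{fe}$. The derivative of $\bG$ in the direction $p$ is $\bZ\bD\bZ$. So the derivative of $\psi^q=\tr(\bG^*\bG)^{2a+1}$ is
\[
q\re\tr(\bA\bG^*\bZ\bD\bZ\bA)=q\,\mathbb{E}\re(\bv^*\bD\bu)=q\innerp{J}{\nabla p}.
\]
When $\psi>0$, the derivative of $\psi$ is therefore $\psi^{1-q}\innerp{J}{\nabla p}$.

The map $z\mapsto\bG(x+zp,\alpha)$ is entire. Its Schatten norm depends only on $\re z$, since $\im z$ contributes a unitary similarity. By the three-lines theorem, $\psi(\cdot,\alpha)$ is log-convex, and hence convex; cf.~\cite{SO}. This gives \eqref{eq:convex}.

Next, $\mathbb{E}\|\bv\|^2\leq\Lambda^2\psi^q$. By H\"older's inequality,
\[
\mathbb{E}\|\bu\|^2\leq\Lambda^2\tr\bA^2\leq\Lambda^2N^{2/q}\psi^{q-2}.
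\]
Write $\sigma(\cdot)$ for the root mean square of a random variable, and let $i,j$ range over the coordinates of $\bF$. Then
\begin{equation}\label{eq:CS}
\sum_{i,j}|\bF_{ij}|\,\sigma(\bv_i)\,\sigma(\bu_j)\leq2b\Lambda^2\psi^{q-1}.
\end{equation}
By the Cauchy--Schwarz inequality, the left side bounds $\|J\|_1$.

Now take $p=\hat x-x$, so that $\|\nabla p\|_\infty\leq2L$ and $\|\bD\|\leq2Lb$. Using $|\ee^t-1-t|\leq t^2$ for $|t|\leq1$, together with \eqref{eq:Fbounds} and $5L\tau\leq1$,
\[
\|\bF^+-\bF-\tau\bD\|\leq5L^2b\tau^2,\qquad \|\bF^+-\bF\|\leq3Lb\tau .
\]
Since $3Lb\tau\leq1/(2\Lambda)$ and $\Lambda\geq2$, \eqref{eq:neumann} shows that $\bG^+$ exists, with
\[
\|\bG^+-\bG\|\leq6c\tau,\qquad\|\bG^+-\bG-B\|\leq11c^2\tau^2,
\]
where $B:=\tau\bZ\bD\bZ$. The first bound gives $\|\bG^+-\bG\|_{(q)}\leq12c\tau\leq\eta$, which completes i).

Finally, let $\psi\geq2/3$. Since $\|B\|_{(q)}\leq4c\tau$, it follows that $t:=q\|B\|_{(q)}/\psi\leq1$. Expand $\tr((\bG+B)^*(\bG+B))^{q/2}$ in powers of $B$. By H\"older's inequality for Schatten norms, the terms of order two and higher total at most $\psi^q(\ee^t-1-t)\leq\psi^qt^2$. Taking $q$-th roots, and using $(1+y)^{1/q}\leq1+y/q$,
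\[
\|\bG+B\|_{(q)}\leq\psi+\tau\psi^{1-q}\innerp{J}{\nabla p}+24qc^2\tau^2 .
\]
Passing from $\bG+B$ to $\bG^+$ adds at most $22c^2\tau^2$. Since $(24q+22)c^2\tau^2\leq35qc^2\tau^2=\tau\eta/2$, \eqref{eq:smooth} follows. \hfill$\square$

\medskip
\noindent\textbf{\emph{Proof of Lemma~\ref{lem:probe}.}}
First let $\tilde Q$ and $\tilde J$ be the sample means formed with the exact $\bZ$. For one probe, the variance of $\|\br\|^2$ is $\tr(\bG^*\bG)^q\leq\psi^{2q}$. The fourth moment of a complex Gaussian variable gives $\sigma(\bar{\bv}_i\bu_j)\leq\sqrt2\,\sigma(\bv_i)\sigma(\bu_j)$. For a quadratic polynomial in Gaussian variables, the $L^h$ norm is at most $h$ times the $L^2$ norm~\cite[Thm.~5.10]{Janson}. With the triangle inequality and \eqref{eq:CS}, this yields
\begin{align*}
\big\|\textstyle\sum_e\tilde Q_e-\psi^q\big\|_{L^h}&\leq h\psi^q/\sqrt k,\\
\big\|\,\|\tilde J-J\|_1\big\|_{L^h}&\leq3hb\Lambda^2\psi^{q-1}/\sqrt k .
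\end{align*}
Likewise, the centred sample mean of $\|\xi\|^2$ has $L^h$ norm at most $hN/\sqrt k$. By Markov's inequality, each of these three quantities exceeds $\ee$ times its bound with probability at most $\ee^{-h}\leq\beta/(3\bar t)$. Outside these events, the choice of $k$ gives
\[
\big|\textstyle\sum_e\tilde Q_e-\psi^q\big|\leq\tfrac14\psi^q,\qquad\|\tilde J-J\|_1\leq\tfrac12\nu\psi^{q-1},
\]
and the sample mean of $\|\xi\|^2$ is at most $2N$.

It remains to replace $\bZ$ by $\hat{\bZ}$. The singular values of $\bM$ lie in $[1/\Lambda,2b]$, and by \eqref{eq:Zhat},
\[
\bZ-\hat{\bZ}=(I-\bM^*\bM/(4b^2))^P\bZ .
\]
So $\|\bZ-\hat{\bZ}\|\leq\iota:=\Lambda\exp(-P/(4b^2\Lambda^2))\leq1$. Each vector in \eqref{eq:probes}, exact or approximate, results from applying at most $q$ factors of norm at most $2\Lambda$ to $\xi$. Its norm is thus at most $(2\Lambda)^q\|\xi\|$, and the replacement changes it by at most $q\iota(2\Lambda)^q\|\xi\|$. Therefore, $\sum_e|\hat Q_e-\tilde Q_e|$ and $\|\hat J-\tilde J\|_1$ are each at most
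\[
4bqN\iota(2\Lambda)^{2q}\leq\tfrac12\nu(2/3)^q,
\]
by the choice of $P$. Since $\bar\psi\geq2/3$ and $\nu\leq1/2$, \eqref{eq:good} follows. \hfill$\square$

\medskip
\noindent\textbf{\emph{Proof of Lemma~\ref{lem:rump}.}}
The argument is that of~\cite{Rump}. Let $\mu$ be the greatest geometric mean of the moduli along a closed walk, and suppose $\mu>0$. It is attained on a simple cycle, which may be labelled $1,\dots,k$. By part ii) of Lemma~\ref{lem:graph}, a diagonal similarity makes every entry of $M$ at most $\mu$ in modulus. This does not affect the hypothesis, and it forces $|M_{i,i+1}|=|M_{k1}|=\mu$ for $i<k$.

Let $z$ vanish off the cycle, with $|z_i|=3^{-i}$ on it. Choose the phases in turn, so that $M_{i,i+1}z_{i+1}$ is aligned with $\sum_{j\leq i}M_{ij}z_j$. For $i<k$,
\[
|(Mz)_i|\geq\mu\Big(3^{-i-1}-\sum_{j\geq i+2}3^{-j}\Big)=\mu|z_i|/6 .
\]
Also, $|(Mz)_k|\geq\mu(1/3-1/6)\geq\mu|z_k|/6$. Put $D_{ii}=z_i/(Mz)_i$ on the cycle, and $D_{ii}=0$ elsewhere. Then $(I-DM)z=0$ and $\|D\|\leq6/\mu$. Hence $\mu<6/\rho_1$. \hfill$\square$

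\begin{thebibliography}{99}
\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol.~3, 1993.
\bibitem{Shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
\bibitem{APHR} M. S. Andersen, S. Khoshfetrat Pakazad, A. Hansson, and A. Rantzer, ``Robust stability analysis of sparsely interconnected uncertain systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{PHAR} S. Khoshfetrat Pakazad, A. Hansson, M. S. Andersen, and A. Rantzer, ``Distributed robustness analysis of interconnected uncertain systems using chordal decomposition,'' arXiv:1402.2066, 2014.
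\bibitem{LCD} C. Langbort, R. S. Chandra, and R. D'Andrea, ``Distributed control design for systems interconnected over an arbitrary graph,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{LV} I. Lestas and G. Vinnicombe, ``Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~51, 2006.
\bibitem{PV} R. Pates and G. Vinnicombe, ``Scalable design of heterogeneous networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{PL} X. Peng and F. Liu, ``Information-induced conservatism frontier of distributed stability certificates,'' arXiv:2610.29757, 2026.
\bibitem{Gorbunov} A. Gorbunov, Y. Chen, J. Bialek, B. Chaudhuri, J. Ma, G. Verbic, and P. Vorobev, ``Systematic SDP search for decentralized stability certificates,'' arXiv:2610.02904, 2026.
\bibitem{MCLinks} S. Mariano and M. Cantoni, ``Structured stability analysis of networked systems with uncertain links,'' arXiv:2403.14931, 2024.
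\bibitem{MCNodes} S. Mariano and M. Cantoni, ``Neighbourhood conditions for network stability with link uncertainty,'' arXiv:2409.02350, 2024.
\bibitem{Treil} S. Treil, ``The gap between complex structured singular value $\mu$ and its upper bound is infinite,'' preprint, 1999.
\bibitem{AJSS} A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, ``Perron--Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications,'' in \emph{Proc. SODA}, 2019.
\bibitem{LST} C.-H. Liu, A. Sidford, and T.-W. Tu, ``Near-optimal parallel $M$-matrix scaling,'' arXiv:2610.22302, 2026.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Near-linear convergence of the Random Osborne algorithm for matrix balancing,'' arXiv:2004.02837, 2020.
\bibitem{JLMST} A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, ``Fast and near-optimal diagonal preconditioning,'' arXiv:2008.01722, 2020.
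\bibitem{KD} O. Kjellqvist and J. C. Doyle, ``$\nu$-analysis: A new notion of robustness for large systems with structured uncertainties,'' arXiv:2204.05359, 2022.
\bibitem{SO} R. S. Sezginer and M. L. Overton, ``The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~35, 1990.
\bibitem{FW} M. Frank and P. Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol.~3, 1956.
\bibitem{AK} S. Arora and S. Kale, ``A combinatorial, primal-dual approach to semidefinite programs,'' in \emph{Proc. STOC}, 2007.
\bibitem{PUS} J. C. Perdomo, J. Umenberger, and M. Simchowitz, ``Stabilizing dynamical systems via policy gradient methods,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{RGHZL} V. Rozho\v{n}, C. Grunau, B. Haeupler, G. Zuzic, and J. Li, ``Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms,'' arXiv:2204.05874, 2022.
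\bibitem{DP} G. E. Dullerud and F. Paganini, \emph{A Course in Robust Control Theory: A Convex Approach}. Springer, 2000.
\bibitem{Linial} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol.~21, 1992.
\bibitem{ES} P. Erd\H{o}s and H. Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, 1963.
\bibitem{PD} A. Packard and J. Doyle, ``The complex structured singular value,'' \emph{Automatica}, vol.~29, 1993.
\bibitem{Barvinok} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{Rump} S. M. Rump, ``Theorems of Perron--Frobenius type for matrices without sign restrictions,'' \emph{Linear Algebra Appl.}, vol.~266, 1997; and ``Perron--Frobenius theory for complex matrices,'' \emph{ibid.}, vol.~363, 2003.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
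\end{thebibliography}
\end{document}
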